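# On the Sparsity of Piecewise Linear Models of Limited Memory Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many nonzero coefficients a linear program needs in order to model a convex quadratic form in $n$ variables whose Hessian is a multiple of the identity plus a matrix of rank $l$. Such models predict the active set in the method of Byrd, Nocedal, Waltz and Wu, whose formulation contains dense blocks with $2nl$ entries. If the condition number is at most $\kappa$, where $\kappa\ge2$, and one level set must be reproduced with relative error $\epsilon\le\sqrt\kappa/8$, the worst-case number of nonzeros is, up to absolute constant factors,
$$n\log(2+1/\epsilon)+nl\,\min\Big\{1,\frac{\log(\sqrt\kappa/\epsilon)}{\log n}\Big\}.$$
The lower bound permits arbitrary auxiliary variables and real coefficients of unlimited precision. Matching bounds of the same form hold for models that are chosen before the constraints are known and are only required to identify active sets with a given small margin. The analysis rests on a bound for the metric entropy of polytopes with sparse extended formulations.

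## 1 Introduction

An active-set method for nonlinear programming must decide at every iteration which constraints to treat as equalities. Sequential quadratic programming bases this decision on a quadratic model, while the method of Fletcher and Sainz de la Maza [8] uses a linear one. Byrd, Nocedal, Waltz and Wu [6] proposed a piecewise linear approximation (PLA) of the quadratic model, which retains curvature information and can be minimized by linear programming.

The appeal of this proposal depends on the linear program being sparse. For a limited memory quasi-Newton matrix, equal to a multiple of the identity plus a term of rank $l$, the construction in [6, Section 6] makes the model separable by a change of variables. This adds $l$ dense rows and $l$ dense columns, with $2nl$ entries in all. The authors observe that these blocks restrict the memory length, and they list a cheaper reformulation among the issues that an implementation must address.

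We determine how much any reformulation can save, including formulations that are not separable and are not based on interpolation. For $\kappa\ge2$ and $\epsilon\le\sqrt\kappa/8$, the optimal worst-case number of nonzeros has the order displayed in the abstract (Theorem 5.4). The analysis has four further consequences.

- For fixed $\kappa$ and $\epsilon$ the optimal order is $n+nl/\log n$. Thus $O(\log n)$ correction pairs fit into a linear program with $O(n)$ nonzeros.
- If $\sqrt\kappa/\epsilon$ grows faster than every power of $n$, and $\log(2+1/\epsilon)\ll l\ll n$, the optimum is $(1+o(1))nl$. The dense blocks of [6] can then be halved, and no more.
- If $\log n\ll l\le n/2$, then for most matrices in a natural family, a model with $o(nl/\log n)$ nonzeros is asymptotically no better than a multiple of the identity. This holds for the shape of its level sets and for the mean square error of its steps (Corollary 4.5 and Theorem 4.6).
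- A model that is fixed before the constraints are known, and identifies all active sets with a small margin $\mu$, needs the same order of nonzeros as a model of accuracy $\mu$ (Theorem 6.3).

The closest earlier result is due to Ben-Tal and Nemirovski [4], who showed that order $n\log(1/\epsilon)$ constraints are necessary and sufficient to approximate a Euclidean ball. This accounts for the first term of our bound. The number of constraints is invariant under linear maps, so it cannot distinguish a diagonal Hessian from a dense one.

The known counting arguments do not give the second term. Arguments based on algebraic independence [5, 7] concern exact formulations. The rounding method of Rothvoß [14] tolerates errors, but it replaces $m$ inequalities by a dense system with on the order of $m^2$ entries, which here is at least the size of the Hessian. Andoni et al. [3] proved that a description of a general quadratic form to constant relative error requires order $n^2$ bits. This restricts linear programs with short coefficients. In general, however, a chain of $s$ equations can amplify a coefficient error by a factor $2^s$, so one real coefficient might carry many useful bits.

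Our main technical result, Theorem 3.3, shows that this does not happen. At resolution $\delta$, a formulation with $s$ nonzeros of a polytope in the unit ball carries only $O(s\log(s/\delta))$ bits. As in [14], we normalize the formulation before discretizing it. We use the analytic center [15], which preserves sparsity, and then apply Warren's theorem [16] to a projection matrix instead of rounding the coefficients. To our knowledge, this gives the first lower bound beyond that of [4] for linear programming models of quadratic forms with unrestricted coefficients. The matching construction combines [4] with random rounding, as in [2], and with the table method of Lupanov and Pippenger [10, 13].

Section 2 states the problem, and Section 3 counts sparse linear programs. The lower and upper bounds are proved in Sections 4 and 5. Section 6 treats active-set identification, and Section 7 discusses the scope of the results.

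*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the vector of ones. Logarithms are to base 2. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

## 2 Outline of the Problem

A *formulation* of a polyhedron $C\subseteq\mathbb R^n$ is a representation
$$C=\{d:\ Ax\ge b\ \text{ and }\ Gx=f\ \text{ for some }x=(d,w)\},\tag{2.1}$$
with real data and any number of auxiliary variables $w$. Its *size* is the number of nonzero entries of $A$ and $G$. The size of $C$ is the least size of a formulation. Right-hand sides are not counted, so translations and dilations of $C$ have the same size as $C$.

A *model* is a function $\Gamma:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ whose epigraph is a nonempty polyhedron, and its size is that of the epigraph. This includes the models in [6], with or without a polyhedral trust region. A level set $\{d:\Gamma(d)\le\rho\}$ is obtained by fixing the epigraph variable, so its size is at most that of $\Gamma$.

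For a symmetric positive definite matrix $B$, let
$$\|d\|_B=(d^TBd)^{1/2},\qquad Q(d)=\tfrac12\|d\|_B^2,\qquad E_B=\{d:\|d\|_B\le1\}.$$
A piecewise linear function cannot have bounded relative error with respect to $Q$ at all scales. We therefore ask only that one of its level sets have the right shape.

**Accuracy Condition.** *A model $\Gamma$ is $\epsilon$-accurate for $B$ if there are $\rho\in\mathbb R$ and $r>0$ such that*
$$rE_B\subseteq\{d:\Gamma(d)\le\rho\}\subseteq(1+\epsilon)rE_B.\tag{2.2}$$

We allow $\epsilon$ to be large. If $B$ has condition number $\kappa$, a Euclidean ball satisfies these inclusions with $1+\epsilon=\sqrt\kappa$. This is the accuracy obtained by ignoring the curvature.

Let $\mathcal B(n,l,\kappa)$ be the set of symmetric positive definite $n\times n$ matrices $B$ with condition number at most $\kappa$ such that $\operatorname{rank}(B-\theta I)\le l$ for some $\theta$. For $l=n-1$ the rank condition is no restriction. We denote by $S(n,l,\kappa,\epsilon)$ the least $s$ such that every matrix in this class has an $\epsilon$-accurate model of size at most $s$. The order of $S$ will be determined in the following range.

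**Assumptions I**

a) The rank satisfies $1\le l\le n-1$.

b) The bound on the condition number satisfies $\kappa\ge2$.

c) The accuracy satisfies $0<\epsilon\le\sqrt\kappa/8$.

## 3 Counting Sparse Linear Programs

The coefficients of (2.1) can be arbitrarily ill conditioned. We begin by replacing them with bounded quantities that are rational functions of at most $s$ parameters.

**Lemma 3.1** *Let $C$ be a nonempty polytope of size at most $s$ in the unit ball of $\mathbb R^n$. Then $n\le s$, and $C$ has a formulation of size at most $s$, with at most $s$ rows and $s$ columns, for which*
$$K=\begin{bmatrix}A^TA&G^T\\G&0\end{bmatrix}$$
*is nonsingular and the following holds. Let $W$ be the leading block of $K^{-1}$, let $J(d,w)=d$, and set $P=AWA^T$ and $T=JWA^T$. Then $P$ is an orthogonal projector, $TP=T$, $\|T\|\le1$, and for some $\bar d\in C$,*
$$C=\bar d+T\mathcal V,\qquad\text{where }\ \mathcal V=\{v:Pv=v,\ v\ge-\mathbf 1\}.\tag{3.1}$$
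*Moreover, $\|v\|\le s$ for all $v\in\mathcal V$.*

**Proof.** Let $\Omega$ be the set of feasible $x$ in a formulation of size at most $s$. We make several reductions, none of which increases the size.

Every inequality whose slack is unbounded on $\Omega$ has a recession direction of $\Omega$ along which that slack increases. The sum $u$ of these directions increases all such slacks. It leaves the other slacks unchanged because they are bounded, and $Ju=0$ because $C$ is bounded. Any point that satisfies the remaining constraints can therefore be moved into $\Omega$ along $u$. Hence we may delete the inequalities with unbounded slack without changing $C$ or the ranges of the other slacks. We then rewrite as equations all inequalities whose slack is identically zero.

If $Ay=0$ and $Gy=0$ for some $y\ne0$, then $Jy=0$. By moving along $y$ we can fix one auxiliary variable at zero without changing $d$ or any slack, and we delete its column. We repeat this until $\ker A\cap\ker G=\{0\}$. Finally, we delete the zero rows of $A$ and reduce $G$ to full row rank.

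Every row and column is now nonzero, so there are at most $s$ of each, and $n\le s$. If $K(y,\lambda)=0$, then $Gy=0$ and $\|Ay\|^2=-\lambda^TGy=0$. This gives $y=0$ and then $\lambda=0$, so $K$ is nonsingular.

The slack vectors $Ax-b$ form a polytope that contains a positive vector. Let $\bar x$ maximize the product of the slacks, put $\bar d=J\bar x$, and scale the inequalities so that $A\bar x-b=\mathbf 1$. The optimality condition at $\bar x$ states that $\mathbf 1$ is orthogonal to $L=A(\ker G)$.

For any $v$, the vector $WA^Tv$ is the unique minimizer of $\|Ay-v\|$ over $y\in\ker G$. Consequently $P$ is the orthogonal projector onto $L$, $TP=T$, and $TAy=Jy$ for $y\in\ker G$. Since $\bar x+y$ is feasible exactly when $Gy=0$ and $Ay\ge-\mathbf 1$, we obtain (3.1).

If $\|v\|\le1$, then $\pm Pv\in\mathcal V$, so both points $\bar d\pm Tv$ lie in the unit ball. Hence $\|T\|\le1$. If $v\in\mathcal V$ and there are $m$ inequalities, the entries of $\mathbf 1+v$ are nonnegative and sum to $m$. Thus $\|v\|^2=\|\mathbf 1+v\|^2-m\le m^2\le s^2$. $\square$

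The representation (3.1) is stable under perturbations.

**Lemma 3.2** *Let $C$ and $C'$ be as in Lemma 3.1, with the same number of inequalities. If $\|P-P'\|$, $\|T-T'\|$ and $\|\bar d-\bar d'\|$ are at most $\eta$, then the Hausdorff distance between $C$ and $C'$ is at most $4s\eta$.*

**Proof.** Let $v\in\mathcal V$. Since $\|P'v-v\|\le s\eta$, the vector $v'=P'v/(1+s\eta)$ belongs to $\mathcal V'$. We have $T'v=(1+s\eta)T'v'$, and $\|T'v'\|\le2$ because $T'v'$ is a difference of two points of $C'$. Therefore
$$\|(\bar d+Tv)-(\bar d'+T'v')\|\le\eta+\|(T-T')v\|+s\eta\|T'v'\|\le\eta+3s\eta.$$
The same argument applies with $C$ and $C'$ exchanged. $\square$

We use Warren's theorem [16] in the form given in [9]. If $M\ge k$, then $M$ real polynomials of degree at most $D$ in $k$ variables take at most
$$(8eDM/k)^k\tag{3.2}$$
different sign vectors in $\{-,0,+\}^M$.

**Theorem 3.3** *Let $0<\delta\le R$. The nonempty polytopes of size at most $s$ contained in $\{d\in\mathbb R^n:\|d\|\le R\}$ can be divided into at most*
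$$(5s)^{8s}(R/\delta)^{s+n}\tag{3.3}$$
*classes, such that any two polytopes in a class are within Hausdorff distance $\delta$.*

**Proof.** After a dilation, $R=1$. For each polytope fix a formulation as in Lemma 3.1, and let $h=\delta/(4s^2)$. We classify the polytopes by three pieces of information.

The first consists of the dimensions and sparsity patterns of $A$ and $G$. There are at most $(s+1)^3(s^2+1)^s\le(16s^2)^s$ possibilities.

For a given pattern, regard the nonzero entries as $s$ variables, some possibly unused. The entries of $K$ have degree at most two in the first block row and at most one in the second. Thus $\det K$ has degree at most $3s$, and the cofactors that form $(\det K)W$ have degree at most $3s-2$. Each of the at most $2s^2$ entries of $P$ and $T$ is therefore of the form $p/\det K$, with $p$ a polynomial of degree at most $3s$.

The second piece of information is the sign of $\det K$ together with the signs of all polynomials
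$$p-jh\det K,\qquad j\in\mathbb Z,\quad|j|\le1/h.$$
There are at most $6s^2/h+1\le28s^4/\delta$ polynomials, so (3.2) allows at most $(2000s^4/\delta)^s$ sign vectors. The entries of $P$ and $T$ lie in $[-1,1]$, and these signs confine each of them to an interval of length $h$.

The third piece locates each coordinate of $\bar d$ in an interval of length $h$. There are at most $(3/h)^n\le(12s^2)^s\delta^{-n}$ possibilities.

Two polytopes with the same information satisfy the hypothesis of Lemma 3.2 with $\eta=sh$, so their distance is at most $4s^2h=\delta$. Since $16\cdot2000\cdot12\le5^8$, the number of classes is bounded by (3.3). $\square$

## 4 Lower Bound Analysis

For a subspace $H\subset\mathbb R^n$ of dimension $l$, with orthogonal projector $P_H$, define
$$B_H=I+(\kappa-1)P_H\in\mathcal B(n,l,\kappa),$$
and write $E_H$ for its ellipsoid. These are limited memory BFGS matrices: $B_H$ results from updating $I$ with the pairs $(u_i,\kappa u_i)$, where $u_1,\dots,u_l$ is an orthonormal basis of $H$. Probabilities in this section refer to the rotation invariant distribution of $H$.

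The next two lemmas show that one polytope can approximate $E_H$ only for a small set of subspaces. Let $\psi(t)=t-1/t$, which is increasing for $t>0$.

**Lemma 4.1** *If $\kappa>1$, $E_H\subseteq tE_{H'}$ and $E_{H'}\subseteq tE_H$, then $\|P_H(I-P_{H'})\|\le\psi(t)/\psi(\sqrt\kappa)$.*

**Proof.** The singular values of $X=B_H^{1/2}B_{H'}^{-1/2}$ lie in $[1/t,t]$. The singular value decomposition then gives $\|X-X^{-T}\|\le\psi(t)$. The result follows from the identity
$$P_H(X-X^{-T})(I-P_{H'})=\psi(\sqrt\kappa)\,P_H(I-P_{H'}).\qquad\square$$

The exact distribution of this norm is found in [1]. We need only a simple estimate.

**Lemma 4.2** *Let $1\le l\le n/2$ and let $H'$ be a fixed subspace of dimension $l$. For every $\sigma>0$, the probability that $\|P_H(I-P_{H'})\|\le\sigma$ is at most $\sigma^{l(n-l)}$.*

**Proof.** Assume $\sigma<1$. Let $V$ be obtained by Gram–Schmidt orthonormalization of an $n\times l$ standard Gaussian matrix, and let $H$ be its range. The matrix $U=V^T(I-P_{H'})V$ has the matrix beta distribution [12, Theorem 3.3.1], with density proportional to
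$$(\det U)^{(n-2l-1)/2}\det(I-U)^{-1/2},\qquad0\prec U\prec I.$$
The event in question is $U\preceq\sigma^2I$. In its integral, substitute $U=\sigma^2U'$. The Jacobian and the first factor contribute $\sigma^{l(l+1)+l(n-2l-1)}=\sigma^{l(n-l)}$. Since $\det(I-\sigma^2U')^{-1/2}\le\det(I-U')^{-1/2}$, the remaining normalized integral is at most one. $\square$

We measure the improvement of an $\epsilon$-accurate model over the identity by
$$\chi=\frac{\psi(\sqrt\kappa)}{\psi(1+\epsilon)}.\tag{4.1}$$
Thus $\chi>1$ exactly when $1+\epsilon<\sqrt\kappa$. For $\kappa\ge2$ we have $\psi(\sqrt\kappa)\ge\sqrt\kappa/2$. As $\psi(1+\epsilon)\le2\epsilon$, it follows that
$$\chi\ge\sqrt\kappa/(4\epsilon).\tag{4.2}$$

**Theorem 4.3** *Let $1\le l\le n/2$, $\kappa\ge2$ and $0<\epsilon<\sqrt\kappa-1$. With probability at least $1-2^{-n}$, every $\epsilon$-accurate model for $B_H$ has size greater than*
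$$l(n-l)\,\frac{\log\chi}{\log\chi+20\log n}-4n.\tag{4.3}$$

**Proof.** We may assume that (4.3) is nonnegative. Let $s$ be its integer part. Then $s+4n\le n^2/4$, so $n\ge16$, and
$$(n^{20}\chi)^{s+4n}\le\chi^{l(n-l)}.\tag{4.4}$$

Call $H$ exceptional if $B_H$ has an $\epsilon$-accurate model of size at most $s$. For such an $H$, dilate the level set in (2.2) by $1/r$ and intersect it with the cube $[-1,1]^n$, which contains $E_H$. This gives a polytope $C_H$ of size at most $s+2n$ in the ball of radius $\sqrt n$, with
$$E_H\subseteq C_H\subseteq(1+\epsilon)E_H.$$
Apply Theorem 3.3 with $R=\sqrt n$ and $\delta=1/(4n^2\chi)$. The number of classes is at most
$$\big[(5n^2/4)^8\cdot4n^{5/2}\chi\big]^{s+3n}\le(n^{20}\chi)^{s+3n}.\tag{4.5}$$

Suppose that $C_H$ and $C_{H'}$ are in the same class. The unit ball is contained in both $\sqrt\kappa E_H$ and $\sqrt\kappa E_{H'}$, so Lemma 4.1 applies with $t=1+\epsilon+\delta\sqrt\kappa$. Since $\psi'\le2$ on $[1,\infty)$,
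$$\|P_H(I-P_{H'})\|\le\frac{\psi(1+\epsilon)+2\delta\sqrt\kappa}{\psi(\sqrt\kappa)}\le\frac1\chi+4\delta=\frac{1+n^{-2}}\chi.$$
By Lemma 4.2, the exceptional subspaces belonging to one class lie in a set of probability at most $2\chi^{-l(n-l)}$. By (4.4) and (4.5), all exceptional subspaces lie in a set of probability at most $2(n^{20}\chi)^{-n}\le2^{-n}$. $\square$

The other term of the lower bound is that of Ben-Tal and Nemirovski [4]. We include the short argument.

**Lemma 4.4** *For $n\ge2$, every $\epsilon$-accurate model for any $B$ has size at least $\max\{n,\frac{n-1}2\log\frac1{2\epsilon}\}$.*

**Proof.** Let $s$ be the size and $C$ the level set in (2.2). Since $C$ is bounded, every coordinate of $d$ occurs in a constraint, so $s\ge n$. Distinct vertices of $C$ are images of distinct faces of a polyhedron with at most $s$ nontrivial inequalities. Hence $C$ has at most $2^s$ vertices.

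After a linear change of variables, $rE_B$ is the unit ball. For each unit vector $a$, some vertex $v$ then satisfies $a^Tv\ge1$ and $\|v\|\le1+\epsilon$. The sine of the angle between $a$ and $v$ is at most $\sqrt{2\epsilon}$. Lemma 4.2 with $l=1$ gives $2^s(2\epsilon)^{(n-1)/2}\ge1$. $\square$

Because Theorem 4.3 holds for every $\chi>1$, it also describes models that are too small.

**Corollary 4.5** *Fix $\chi>1$. Let $n\to\infty$ with $l\le n/2$, $l/\log n\to\infty$, $\kappa\ge2$ and $s=o(nl/\log n)$. For all large $n$, with probability at least $1-2^{-n}$, every $\epsilon$-accurate model for $B_H$ of size at most $s$ has $1+\epsilon>\sqrt\kappa/\chi$.*

**Proof.** Let $\epsilon_0$ solve (4.1) for the given $\chi$. For large $n$, the bound (4.3) exceeds $s$, so Theorem 4.3 excludes all $\epsilon\le\epsilon_0$. Moreover $\psi(\sqrt\kappa/\chi)\le\psi(\sqrt\kappa)/\chi=\psi(1+\epsilon_0)$, which gives $1+\epsilon_0\ge\sqrt\kappa/\chi$. $\square$

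### 4.1 Random Constraint Normals

The Accuracy Condition concerns the worst direction. We next show that small models also fail on average.

Let $C$ be a nonempty bounded level set of $\Gamma$, and let $h_C(a)=\max_{d\in C}a^Td$. For almost every unit vector $a$, the maximum is attained at a single point $x_C(a)=\nabla h_C(a)$. This point minimizes $\Gamma$ subject to the constraint $a^Td\ge h_C(a)$. For a violated constraint with normal $a$, the quadratic model gives a step along $B_H^{-1}a$, and the identity gives a step along $a$. With $a$ uniform on the sphere and $\beta=1-1/\kappa$, we therefore compare
$$e(C)=\mathbb E\|x_C(a)-B_H^{-1}a\|^2\quad\text{and}\quad e_0=\min_{\tau}\mathbb E\|\tau a-B_H^{-1}a\|^2=\frac{\beta^2l(n-l)}{n^2}.$$
Dilations do not affect size, so $C$ may be scaled in the most favorable way.

For $l\le n/2$, the exact ellipsoid removes almost all of the error $e_0$. Indeed, put $q=a^TB_H^{-1}a$ and $r^2=\mathbb Eq\ge1/2$. For $C=rE_H$ we have $x_C(a)=rq^{-1/2}B_H^{-1}a$, and so $e(C)\le\mathbb E(r-\sqrt q)^2\le2\operatorname{Var}q=4e_0/(n+2)$.

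**Theorem 4.6** *Let $n\ge3$, $1\le l\le n/2$, $\kappa\ge2$ and $s\ge n$. With probability at least $1-2^{-n}$ over $H$, every nonempty polytope $C$ of size at most $s$ satisfies*
$$e(C)\ge\Big(1-c\,\frac{s\log n}{nl}\Big)e_0.$$

**Proof.** We may assume $s\le n^2$ and $e(C)\le1$, so that $\mathbb E\|x_C(a)\|^2\le4$. Any $y,y'\in C$ satisfy $|a^T(y-y')|\le h_C(a)+h_C(-a)$. Taking mean squares gives $\|y-y'\|\le4\sqrt n$. Since $C$ has a point of norm at most 2, it lies in the ball of radius $6\sqrt n$.

Define $M_C=n\,\mathbb E[x_C(a)a^T]$. The map $a\mapsto M_Ca$ is the orthogonal projection of $x_C$ onto the linear maps, so
$$\|M_C-B_H^{-1}\|_F^2\le n\,e(C)\le n.\tag{4.6}$$
For a standard Gaussian vector $\xi$, integration by parts gives
$$M_C=\frac n{\mathbb E\|\xi\|}\,\mathbb E\big[h_C(\xi)(\xi\xi^T-I)\big].$$
If $C$ and $C'$ are within Hausdorff distance $\delta$, then $|h_C(\xi)-h_{C'}(\xi)|\le\delta\|\xi\|$. As $\mathbb E\|\xi\|^3=(n+1)\mathbb E\|\xi\|$, we obtain $\|M_C-M_{C'}\|_F\le3n^2\delta$. Theorem 3.3 with $\delta=1/(3n^3)$ thus supplies a list of at most $2^{cs\log n}$ matrices, independent of $H$, such that each $M_C$ is within Frobenius distance $1/n$ of one of them.

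Let $N$ be the traceless part of a matrix in this list. As a function of the rotation that carries a fixed subspace to $H$, the quantity $\operatorname{tr}(NP_H)$ has mean zero and Lipschitz constant at most $2\|N\|_F$ in the Frobenius metric. An $L$-Lipschitz function on $SO(n)$ falls below its mean by $u$ with probability at most $\exp(-(n-2)u^2/(24L^2))$; see [11, Theorem 5.17]. A union bound shows that, with probability at least $1-2^{-n}$, all these matrices satisfy
$$\operatorname{tr}(NP_H)\ge-\tau\|N\|_F,\qquad\text{where }\ \tau^2=cs\log n/n.$$

The traceless part of $B_H^{-1}$ is $-\beta(P_H-\frac lnI)$, and its squared Frobenius norm is $ne_0$. For the matrix $N$ associated with $C$, we conclude from (4.6) that
$$n\,e(C)+3\ \ge\ \big\|N+\beta(P_H-\tfrac lnI)\big\|_F^2\ \ge\ \|N\|_F^2-2\tau\|N\|_F+ne_0\ \ge\ ne_0-\tau^2.$$
The result follows because $ne_0\ge l/8$ and $s\log n\ge n$. $\square$

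## 5 A Formulation of Optimal Size

For $0<\epsilon\le1$ we construct models that approximate the values of $Q$, in the sense that
$$0\le\Gamma(d)\le Q(d)\ \text{ for all }d,\qquad Q(d)\le\Gamma(d)+\epsilon\ \text{ whenever }\Gamma(d)\le1.\tag{5.1}$$
Such a model satisfies (2.2) with $\rho=1/2$ and $r=1$.

We use the following theorem of Ben-Tal and Nemirovski [4]. For $0<\eta\le1$ there is a polyhedral cone $\Pi\subset\mathbb R^k\times\mathbb R$ such that
$$\{(y,t):\|y\|\le t\}\subseteq\Pi\subseteq\{(y,t):\|y\|\le(1+\eta)t\}.\tag{5.2}$$
Their formulation of $\Pi$ has at most $ck\log(2/\eta)$ constraints, each with a bounded number of nonzeros. The next lemma uses it to reduce our task to finding a sparse system of equations.

**Lemma 5.1** *Let $0<\epsilon\le1$ and $\eta=\epsilon/17$. Suppose that linear equations with $s_0$ nonzeros relate $d$, auxiliary variables, and a vector $y\in\mathbb R^k$. Suppose also that the least norm $\nu(d)$ of a vector $y$ compatible with $d$ satisfies*
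$$\|d\|_B/(1+\eta)\le\nu(d)\le\|d\|_B\quad\text{for all }d.\tag{5.3}$$
*Then there is a model of size at most $s_0+ck\log(2/\epsilon)$ that satisfies (5.1).*

**Proof.** Take the cone (5.2) with $k+1$ in place of $k$. Let $\Gamma(d)$ be the least $z\ge0$ such that $((y,z-\frac12),z+\frac12)\in\Pi$ for some $y$ compatible with $d$. This model has the stated size.

The value $z=\nu(d)^2/2$ is feasible, so $\Gamma\le Q$. If $z=\Gamma(d)\le1$, then
$$\nu(d)^2\le(1+\eta)^2(z+\tfrac12)^2-(z-\tfrac12)^2\le2z+7\eta.$$
Hence $Q(d)\le(1+\eta)^2(z+\frac72\eta)\le z+17\eta$. $\square$

The logarithmic saving comes from rounding the eigenvectors of $B$. Short blocks of entries then recur in many rows, and each distinct block needs to be stored only once. We encode an integer $z$ by giving the number of binary digits of $|z|$ in unary, then the digits, then the sign. This is a prefix-free code of length at most $4+2\log(1+|z|)$.

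**Procedure 5.1: Sparse Factorization**

Initial data: a matrix $V\in\mathbb R^{n\times l}$ with orthonormal columns, where $n\ge2$, and a tolerance $0<\zeta\le1$. Set $h=\zeta/(4\sqrt n)$ and $\tau=\frac12\log n$.

1. Round each entry of $V/h$ up or down to obtain an integer matrix $Z$ with $\|Z-V/h\|\le4\sqrt n$.
2. Divide each row of $Z$ into blocks from left to right. Take the longest block whose code has length at most $\tau$, and call it short. If there is none, take a single entry.
3. Let the rows of $Y$ be the $l$ unit vectors and the distinct nonzero short blocks, each padded with zeros to its position in $\mathbb R^l$.
4. Write each row of $hZ$ as a combination of the rows of $Y$, with one term for each nonzero block. Let $X$ be the matrix of coefficients, so that $XY=hZ$.

**Lemma 5.2** *The procedure is well defined and gives $\|XY-V\|\le\zeta$. The matrices $X$ and $Y$ have together at most $c\,(n+nl\log(2/\zeta)/\log n)$ nonzeros.*

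**Proof.** Round the entries independently and without bias, and put $\Delta=Z-V/h$. For unit vectors $u$ and $v$, Hoeffding's inequality bounds the probability that $u^T\Delta v>2\sqrt n$ by $e^{-8n}$. The two unit spheres have $\frac14$-nets with at most $9^n$ points each, and $\|\Delta\|$ is at most twice the maximum of $u^T\Delta v$ over these nets. Since $81^ne^{-8n}<1$, Step 1 can be carried out. It gives $\|hZ-V\|\le\zeta$.

The root mean square of the entries of $Z$ is at most $1+4/\zeta$. By concavity of the logarithm, the total length of their codes is
$$\Lambda\le nl\,\big(4+2\log(2+4/\zeta)\big).$$
Two consecutive blocks in a row have total code length greater than $\tau$. The number of blocks, and hence of nonzeros in $X$, is therefore at most $n+2\Lambda/\tau$.

A short block is determined by its starting position and its code, and it has at most $\tau$ entries. Thus $Y$ has at most $l+l\,2^{\tau+1}\tau=l+l\sqrt n\log n\le cnl/\log n$ nonzeros. $\square$

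**Theorem 5.3** *Let $1\le l\le n-1$, $\kappa\ge1$ and $0<\epsilon\le1$. Every $B\in\mathcal B(n,l,\kappa)$ has a model that satisfies (5.1) and has size at most*
$$cn\log(2/\epsilon)+nl\,\min\Big\{1,\ c\,\frac{\log(2\kappa/\epsilon)}{\log n}\Big\}.$$

**Proof.** Since $l<n$, the number $\theta$ is an eigenvalue of $B$. By scaling $d$ we may take $\theta=1$. Then $B=I+V(\Sigma-I)V^T$, where $V$ has $l$ orthonormal columns and $\Sigma$ is diagonal with entries in $[1/\kappa,\kappa]$. We give two systems to which Lemma 5.1 applies.

For the first, let $V_+,\Sigma_+$ correspond to the entries of $\Sigma$ that are at least one, and $V_-,\Sigma_-$ to the others. Set $U_+=V_+(\Sigma_+-I)^{1/2}$ and $U_-=V_-(\Sigma_-^{-1}-I)^{1/2}$, and impose
$$y=(d-U_-w,\ w,\ U_+^Td)\in\mathbb R^{n+l}.$$
These equations have at most $nl+cn$ nonzeros. Minimization over $w$ gives
$$\nu(d)^2=d^T(I+U_-U_-^T)^{-1}d+\|U_+^Td\|^2=d^TBd.$$

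For the second, write $B^{1/2}=I+VDV^T$ with $D$ diagonal and $\|D\|\le\sqrt\kappa$. Apply Procedure 5.1 with $\zeta=\eta/(9\kappa)$, where $\eta=\epsilon/17$, and define $M=I+XYDY^TX^T$. Since $\|d\|\le\sqrt\kappa\|d\|_B$,
$$\|(M-B^{1/2})d\|\le3\zeta\sqrt\kappa\,\|d\|\le\tfrac\eta3\|d\|_B.$$
Hence $y=Md/(1+\eta/3)$ satisfies (5.3). This relation is expressed by
$$u_1=X^Td,\qquad u_2=DY^Tu_1,\qquad u_3=Yu_2,\qquad(1+\eta/3)\,y=d+Xu_3.$$
The matrix $Y$ has no zero rows, so the lengths of $u_1$ and $u_3$ are bounded by its number of nonzeros. By Lemma 5.2, the system has at most $c\,(n+nl\log(2\kappa/\epsilon)/\log n)$ nonzeros. We use the smaller of the two systems. $\square$

Together, the bounds of Sections 4 and 5 give the main result.

**Theorem 5.4** *There are absolute constants $c_1,c_2>0$ such that, under Assumptions I,*
$$c_1\Phi\le S(n,l,\kappa,\epsilon)\le c_2\Phi,\qquad\Phi=n\log(2+1/\epsilon)+nl\,\min\Big\{1,\frac{\log(\sqrt\kappa/\epsilon)}{\log n}\Big\}.$$
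*If in addition $n\to\infty$ with $l=o(n)$, $\log(2+1/\epsilon)=o(l)$ and $\log n=o(\log(\sqrt\kappa/\epsilon))$, then $S=(1+o(1))\,nl$.*

**Proof.** Put $\omega=\sqrt\kappa/\epsilon\ge8$. By (4.2), $\log\chi\ge\log\omega-2\ge\frac13\log\omega$. Apply Theorem 4.3 with rank $l'=\min\{l,\lfloor n/2\rfloor\}$, for which $l'(n-l')\ge nl/4$. It gives
$$S+4n\ge c\,nl\min\{1,\log\omega/\log n\}.$$
Lemma 4.4 gives $S\ge n$ and $S\ge cn\log(2+1/\epsilon)$. These three inequalities imply the lower bound.

For $\epsilon\le1$, the upper bound follows from Theorem 5.3 because $2\kappa/\epsilon\le\omega^3$. For $\epsilon>1$, choose $\alpha\in(0,1)$ with $\kappa^{(1-\alpha)/2}=(1+\epsilon)/2$. The ratio $\|d\|_B/\|d\|_{B^\alpha}$ varies by at most this factor, so a 1-accurate model for $B^\alpha$ is $\epsilon$-accurate for $B$. We have $B^\alpha\in\mathcal B(n,l,\kappa^\alpha)$ and $2\kappa^\alpha\le8\omega^2\le\omega^3$. Theorem 5.3 applied to $B^\alpha$ gives the upper bound.

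In both cases $S\le nl+cn\log(2+1/\epsilon)$. Under the additional hypotheses $l\to\infty$, and both this bound and (4.3) are $(1+o(1))nl$. $\square$

## 6 Active-Set Identification

The main purpose of the PLA subproblem is to produce a working set, and one might hope that this requires much less than an accurate model. We show that it requires the same order of size.

Consider the problems
$$\min_d\ Q(d)\quad\text{s.t.}\quad a_i^Td\ge b_i,\quad i\in\mathcal I,\tag{6.1}$$
$$\min_d\ \Gamma(d)\quad\text{s.t.}\quad a_i^Td\ge b_i,\quad i\in\mathcal I,\tag{6.2}$$
where $\mathcal I$ is finite and $a_i\ne0$. A fixed gradient term can be removed from the quadratic objective by a translation, and absorbed into $\Gamma$ with at most $n+2$ further nonzeros. The model may thus depend on the Hessian, the gradient and the scale of the step. It must be chosen before the constraints are known. Some restriction of this kind is necessary, since otherwise one could compute the solution $d_*$ of (6.1) and take $\Gamma(d)=\|d-d_*\|_1$.

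**Margin Conditions.** *A feasible problem (6.1) has margin $\mu$ if the following hold, with distances measured in $\|\cdot\|_B$.*

M1) *The solution satisfies $\|d_*\|_B\le1$.*

M2) *The hyperplane of every inactive constraint is at distance at least $\mu$ from $d_*$.*

M3) *If any one active constraint is removed, the new solution is at distance at least $\mu$ from the half-space of that constraint.*

We say that $\Gamma$ *identifies* the active set of (6.1) if (6.2) attains a finite minimum and all its solutions have the same active set as $d_*$.

**Lemma 6.1** *If $\Gamma$ satisfies (5.1) with $\epsilon<\mu^2/2$, it identifies the active set of every problem with margin $\mu$.*

**Proof.** Problem (6.2) has a solution $x$, because $\Gamma$ is polyhedral, finite and nonnegative. Any solution satisfies $\Gamma(x)\le Q(d_*)\le\frac12$. By (5.1) and the optimality of $d_*$,
$$\tfrac12\|x-d_*\|_B^2\le Q(x)-Q(d_*)\le\epsilon.$$
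Hence $\|x-d_*\|_B<\mu$, and by M2 the inactive constraints remain inactive at $x$.

If a constraint were active at $d_*$ and inactive at $x$, then by convexity $x$ would solve (6.2) without that constraint. The relaxed quadratic program still satisfies M1, so its solution would be at distance less than $\mu$ from $x$. This contradicts M3. $\square$

For the converse, problems with two constraints suffice.

**Lemma 6.2** *Let $n\ge2$ and $0<\mu\le1/10$. If $\Gamma$ identifies the active set of every problem with two constraints and margin $\mu$, then it is $5\mu$-accurate for $B$.*

**Proof.** The statement is invariant under linear changes of variables, so we take $B=I$. For orthonormal vectors $a,u$ and $h\in[\frac12,1]$, consider the constraints
$$a^Td\ge h,\qquad u^Td\le\mu.\tag{6.3}$$
Here $d_*=ha$, only the first constraint is active, and the problem has margin $\mu$.

Let $\mathcal S(a,h)$ be the set of minimizers of $\Gamma$ subject to $a^Td\ge h$ alone. By hypothesis and convexity, a solution of (6.2) with the constraints (6.3) belongs to $\mathcal S(a,h)$ and satisfies $u^Td<\mu$. If the convex set $\mathcal S(a,h)$ had a point with $u^Td\ge\mu$, it would have one with $u^Td=\mu$, and this would be a solution with the wrong active set. Thus every point of $\mathcal S(a,h)$ is a solution. Since $u$ is arbitrary,
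$$\mathcal S(a,h)\ne\emptyset,\qquad a^Tx=h\ \text{ and }\ \|x-ha\|\le\mu\quad\text{for all }x\in\mathcal S(a,h).\tag{6.4}$$

Let $\rho=\inf\{\Gamma(d):\|d\|\ge1\}$. The region $\|d\|\ge1$ is the union of the half-spaces $a^Td\ge1$, and by (6.4) their minimizers lie in the shell $1\le\|d\|\le2$. As $\Gamma$ is lower semicontinuous, $\rho$ is finite and is attained at some $x_0$.

Put $C=\{d:\Gamma(d)\le\rho\}$. A point $x\in C$ with $\|x\|\ge1$ belongs to $\mathcal S(x/\|x\|,1)$, so $\|x\|=1$ by (6.4). Hence $C$ lies in the unit ball and $\|x_0\|=1$.

Let $a(t)$, $0\le t\le\pi$, be a unit speed great circle arc starting at $x_0$. The function $\phi(t)=h_C(a(t))$ is Lipschitz, with $\phi\le1$ and $\phi(0)=1$. Consider an interior point $t$ at which $\phi$ is differentiable and $\phi(t)\ge\frac12$, and choose $x\in\mathcal S(a(t),\phi(t))$. The corresponding half-space meets $C$, so $x\in C$. Therefore $\phi(t')\ge a(t')^Tx$ for all $t'$, with equality at $t$. By (6.4),
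$$|\phi'(t)|=|a'(t)^Tx|\le\mu.$$
Since $1-\pi\mu>\frac12$, the function $\phi$ never reaches $\frac12$, and $\phi\ge1-\pi\mu$ on $[0,\pi]$. Every unit vector lies on such an arc, so $C$ contains the ball of radius $1-\pi\mu$. Finally, $1/(1-\pi\mu)\le1+5\mu$. $\square$

**Theorem 6.3** *Let $1\le l\le n-1$, $\kappa\ge2$ and $0<\mu\le1/40$. Let $s$ be the least number such that every $B\in\mathcal B(n,l,\kappa)$ has a model of size at most $s$ that identifies the active set of every problem with margin $\mu$. Then $s$ is within absolute constant factors of*
$$n\log(1/\mu)+nl\,\min\Big\{1,\frac{\log(\kappa/\mu)}{\log n}\Big\}.$$
*The same holds if only problems with two constraints are considered.*

**Proof.** The upper bound follows from Lemma 6.1 and Theorem 5.3 with $\epsilon=\mu^2/4$. By Lemma 6.2, $s\ge S(n,l,\kappa,5\mu)$, even if only problems with two constraints are considered. Assumptions I hold for $\epsilon=5\mu$, and $\sqrt\kappa/(5\mu)\ge\sqrt{\kappa/\mu}$. The lower bound then follows from Theorem 5.4. $\square$

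## 7 Final Remarks

Under Assumptions I, we have determined the worst-case number of nonzeros needed to model a limited memory Hessian by a linear program, up to constant factors. For fixed conditioning and accuracy, and $l\ge\log n$, the dense blocks of [6] can be reduced by a factor of order $\log n$. When $\sqrt\kappa/\epsilon$ is at least a fixed positive power of $n$, only a constant factor can be saved. The case $l=n-1$ covers general Hessians, for which the order is $n^2/\log n$ at fixed conditioning and accuracy.

The lower bound (4.3) holds for most of the matrices $B_H$, but it does not exhibit a particular one, and matrices with further structure may have much smaller models. The constants have not been optimized, and the number of nonzeros is only one of the factors that determine the time to solve a linear program. We have also not determined the optimal order for $\kappa$ close to one, or for accuracies very close to that of the identity.
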